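\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MadSketch}{\textsc{MAD-Sketch}}
\newcommand{\MadHull}{\textsc{MAD-Hull}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CS}{\mathbb{C}}
\newcommand{\Hull}{\mathcal{P}}

\title{Scaling Graph-based Semi-Supervised Learning to Many Labels per Seed
Using Sketches of Square-Root Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label propagation can handle a large label set by propagating a linear sketch
of each node's scores. Talukdar and Cohen showed that with $m$ labels, and at
most $k$ labels per seed, $O(\frac{k}{\epsilon}\log\frac{m}{\delta})$ counters
give additive error $\epsilon$ at a node with probability $1-\delta$. The
factor $k/\epsilon$ is unavoidable for any summary that is decoded in
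isolation. We propose \MadHull{}, which propagates a linear sketch in the same
way but consults the seed labels when answering a query. With $s$ distinct
seed label sets and $n$ nodes, it needs only
$O(\frac1\epsilon\sqrt{kL\log(s+1)}+L)$ counters per node, where
$L=\log(2nm/\delta)$, to achieve error $\epsilon$ at all nodes, after any
number of iterations. For $k$ between polylogarithmic and $\epsilon^{-2}$, and
sufficiently many seeds, we show that this is optimal up to a constant among
linear sketches of the label scores, and that no summary of any kind can
improve the factor $\sqrt{k}/\epsilon$. We also give a variant whose decoding
time is polylogarithmic in $n$, $m$ and $s$, and we determine the best
coefficient of $1/\epsilon$ for every seed labeling, up to logarithmic factors.
\end{abstract}

\section{Introduction}

In graph-based semi-supervised learning (SSL), a few seed nodes carry labels,
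and every node repeatedly replaces its label scores by a weighted average over
its neighborhood \cite{zhu,mad}. With $m$ labels, each node stores $m$ numbers,
and each iteration moves $m$ numbers across every edge.

Talukdar and Cohen \cite{tc} reduced both costs with \MadSketch{}, which runs
Modified Adsorption (MAD) directly on count-min sketches. Their main result
\cite[Theorem~2]{tc} assumes that the seed labeling is binary and $k$-sparse.
It states that sketches of width $ek/\epsilon$ and depth $\ln(m/\delta)$ then
give error $\epsilon$ with probability $1-\delta$. The union bound in its proof
covers the labels of one node, so covering all $n$ nodes takes
\[
 O\Big(\frac{kL}{\epsilon}\Big)\ \text{counters per node},
 \qquad L=\ln\frac{2nm}{\delta}.
\]
This is expensive when seeds carry many labels, as do documents labeled by
their keywords or users labeled by their purchases.

In this paper we show that, under the same hypothesis,
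\[
 O\Big(\frac{\sqrt{kL\ln(s+1)}}{\epsilon}+L\Big)\ \text{counters per node}
\]
suffice, where $s$ is the number of distinct seed label sets
(Theorem~\ref{thm:main}). Since $\ln(s+1)\le L$, this saves a factor of order
at least $\sqrt k$, both in space and in time per iteration.

The saving comes from information that \MadSketch{} does not use. Its analysis
needs only that a score vector has $\ell_1$ norm at most $k$. But the vector is
also an average of $s$ known vectors, and because these are binary, their
Euclidean norm is at most $\sqrt k$. Our method, \MadHull{}, finds an average
of seed vectors that fits one part of the sketch, and then corrects individual
scores using the other part. Queries therefore need read access to the seed
labels, which are part of the input. They do not need the edges.

We prove three further results. The new size is optimal up to a constant
factor over a wide range of parameters (Theorem~\ref{thm:lower}). A node can
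be decoded without scanning the seeds (Theorem~\ref{thm:fast}). Finally,
$\sqrt k$ can be replaced by a factorization norm of the seed labeling, and
this norm is the right quantity for every labeling, up to logarithmic factors
(Theorem~\ref{thm:gamma}).

\section{Related Work}

The closest work is \cite{tc}, whose propagation scheme we keep. Ravi and Diao
\cite{ravi} later replaced the sketch by a list of top-ranked labels, with an
error bound for each single iteration. Mergeable counter summaries
\cite{merge} achieve error $\epsilon$ with $O(k/\epsilon)$ label--score pairs.
For vectors constrained only in $\ell_1$ norm, the order of the count-min size
\cite{cm} is known to be optimal at constant failure probability \cite{jst}.
All of these summaries are decoded without the seed labels, and this forces a
linear dependence on $k$. Indeed, the average of
$\lfloor 1/(3\epsilon)\rfloor$ seeds with disjoint label sets, known to within
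$\epsilon$, identifies an arbitrary set of $k\lfloor 1/(3\epsilon)\rfloor$
labels. That takes $\Omega(\frac k\epsilon\log\frac{m\epsilon}{k})$ bits when
$\epsilon\le1/3$ and $m\ge 2k/\epsilon$.

Some nonlinear summaries do refer to the seeds. One can store
$O(L/\epsilon^2)$ sampled seeds per node; see Cohen \cite{cohen} for sampling
in SSL. Banaszczyk's discrepancy bound \cite{ban}, with the usual halving
argument, implies that any one score vector is approximated by about
$\sqrt{k\log m}/\epsilon$ well-chosen seeds. Such a subset has to be
recompressed, with fresh error, after every averaging step. Our contribution is
to reach the rate $\sqrt k/\epsilon$ with a linear sketch, for which
propagation adds no error, and to find the exact order of its size. In the
streaming literature the nearest problem is that of Bulanek et
al.~\cite{bulanek}, who estimate entries of $Mx$ for a fixed matrix $M$ by
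factoring $M$, and apply this to quantiles.

Our tools come from several places. Following a nonlinear Euclidean
approximation by a randomized linear correction goes back to Heinrich
\cite{heinrich}, and a similar subtraction is used for point queries in
\cite{nnw}. Our first stage is the Carl--Pajor estimate \cite{cp} for sections
of polytopes with few vertices. Fitting to the convex hull of the possible
inputs is also the idea of the projection mechanism in differential privacy
\cite{ntz}. The fast decoder uses precision sampling \cite{ako}. Gaussian
inputs were used for lower bounds at small failure probability in \cite{lnw}.

\section{Preliminaries}

\subsection{Count Sketches}

A count sketch \cite{ccf} of width $w$ and odd depth $d$ uses hash functions
$h_j:[m]\to[w]$ and $\chi_j:[m]\to\{\pm1\}$ for $j\le d$. Each is drawn
independently from a pairwise independent family. The sketch of $x\in\R^m$ is
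the table
\[
 \CS(x)_{j,b}=\sum_{\ell:\,h_j(\ell)=b}\chi_j(\ell)\,x_\ell ,
\]
which is linear in $x$. The estimate of $x_\ell$ is the median over $j$ of
$\chi_j(\ell)\CS(x)_{j,h_j(\ell)}$.

\begin{lemma}[Charikar, Chen and Farach-Colton \cite{ccf}]\label{lem:cs}
For fixed $x$ and $\ell$, the estimate is within $3\|x\|_2/\sqrt w$ of $x_\ell$
with probability at least $1-e^{-d/4}$.
\end{lemma}

The constants come from Chebyshev's inequality, by which each row fails with
probability at most $1/9$, and Hoeffding's inequality.

\subsection{Graph-based Semi-Supervised Learning}

\subsubsection*{Notation}

The graph has $n$ nodes and symmetric weights $\omega_{uv}\ge0$, with
$\omega_{vv}=0$. In the notation of \cite{tc}, $\omega_{uv}=W'_{uv}+W'_{vu}$.
We put $S_v=1$ if $v$ is a seed and $S_v=0$ otherwise. The initial labels of
$v$ are $Q_v\in\{0,1\}^m$, with $Q_v=0$ for unlabeled nodes. The labeling is
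\emph{$k$-sparse} if every $Q_v$ has at most $k$ ones, where $k\ge1$. The prior
$R_v\in\R^m$ is nonnegative and has sum at most one. In standard MAD it is
supported on one dummy label. Throughout, $0<\epsilon<1$, $0<\delta\le1/2$ and
$L=\ln(2nm/\delta)$.

The \emph{dictionary} $q_1,\dots,q_s$ consists of the distinct nonzero vectors
$Q_v$ and the unit vectors of the labels used by the prior. Thus $s\le n+m$,
and $\|q_i\|_2\le\sqrt k$ for a $k$-sparse labeling. We write
$\Hull=\mathrm{conv}\{0,q_1,\dots,q_s\}$.

\subsubsection*{Modified Adsorption (MAD)}

Given $\mu_1,\mu_2,\mu_3\ge0$, MAD \cite{mad} starts from $Y^{(0)}=Q$ and
iterates
\begin{equation}\label{eq:mad}
 Y_v^{(t+1)}=
 \frac{\mu_1S_vQ_v+\mu_2\sum_u\omega_{uv}Y_u^{(t)}+\mu_3R_v}
      {\mu_1S_v+\mu_2\sum_u\omega_{uv}+\mu_3},
\end{equation}
where the denominators are assumed positive. We write $Y$ for any fixed iterate
or for the limit. The \emph{error} of an estimate $\hat Y$ is
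$\max_{v,\ell}|\hat Y_{v\ell}-Y_{v\ell}|$. To obtain overestimates, as in
\cite{tc}, one uses accuracy $\epsilon/2$ and adds $\epsilon/2$ to each answer.

Run \eqref{eq:mad} with $Q_v$ and $R_v$ replaced by their coefficient vectors
in the dictionary. Each update is a convex combination, so this produces
vectors $\pi_v\in\R^s$ with
\begin{equation}\label{eq:pi}
 Y_v=\sum_i\pi_{vi}q_i\in\Hull,\qquad \pi_v\ge0,\qquad \sum_i\pi_{vi}\le1 .
\end{equation}

A \emph{seed sketch} with $r$ counters assigns a possibly random vector
$a_i\in\R^r$ to each $q_i$, and runs \eqref{eq:mad} on these vectors. By
linearity, node $v$ ends up holding $\sum_i\pi_{vi}a_i$. It is a \emph{label
sketch} if $a_i=Aq_i$ for some matrix $A$, so that $v$ holds $AY_v$.
\MadSketch{} is a label sketch. The vectors $a_i$ may depend on the dictionary
but not on the edges. A query at $v$ may use the counters of $v$, the
dictionary, and the random choices.

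\section{\MadHull{}: Using the Seed Labels to Decode}

Let $A$ be an $r\times m$ matrix of independent standard Gaussians, and let
$\CS$ be an independent count sketch. \MadHull{} propagates the label sketch
$y\mapsto(Ay,\CS(y))$, which has $r+wd$ counters. A node holding $(b_v,\CS_v)$
is decoded in two steps.
\begin{enumerate}
\item \emph{Fit.} Find $z_v\in\Hull$ minimizing $\|Az_v-b_v\|_2$, breaking ties
without reference to the count sketch.
\item \emph{Correct.} Return $\hat Y_{v\ell}=z_{v\ell}+c_{v\ell}$, where
$c_{v\ell}$ is the estimate of coordinate $\ell$ from the table
$\CS_v-\CS(z_v)$.
\end{enumerate}
The fit is a convex quadratic program in $s$ weights. It involves $A$ only
through the vectors $Aq_i$, which propagation already stores. The columns of
$A$ can therefore be generated one at a time during initialization and then
discarded.

\section{Analysis}

\subsection{Sparse initial labelings}

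We first quote a lower bound on the action of a Gaussian matrix. It is
Gordon's inequality combined with Gaussian concentration.

\begin{lemma}[Gordon \cite{gordon}]\label{lem:gordon}
Let $\Omega$ be a nonempty closed subset of the unit sphere in $\R^m$, and let
$g\in\R^m$ be standard Gaussian. For $t>0$, with probability at least
$1-e^{-t^2/2}$,
\[
 \min_{x\in\Omega}\|Ax\|_2\ \ge\ \frac{r}{\sqrt{r+1}}
   -\E\max_{x\in\Omega}\langle g,x\rangle-t .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that the seed labeling is binary and $k$-sparse. Let $d$ be the least
odd integer that is at least $4L$, and let
\[
 w=\Big\lceil\frac1\epsilon\sqrt{\frac{k\ln(s+1)}{L}}\Big\rceil,\qquad
 r=\Big\lceil\frac{7200\,k\ln(s+1)}{w\epsilon^2}+50L\Big\rceil .
\]
Then \MadHull{} uses
\[
 r+wd=O\Big(\frac{\sqrt{kL\ln(s+1)}}{\epsilon}+L\Big)
\]
counters per node, and has error at most $\epsilon$ with probability at least
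$1-\delta$. This remains true if every counter is perturbed by at most
$\epsilon/50$, provided that the perturbation of $b_v$ does not depend on the
hash functions.
\end{theorem}

\begin{proof}
Put $\rho=\epsilon\sqrt w/6$ and
$\Omega=\{x/\rho: x\in\Hull-\Hull,\ \|x\|_2=\rho\}$. The maximum of
$\langle g,\cdot\rangle$ on $\Hull$ is the maximum of $s+1$ centered Gaussians,
each of variance at most $k$. So if $\Omega$ is nonempty,
\[
 \E\max_{x\in\Omega}\langle g,x\rangle
 \le\frac{2\sqrt{2k\ln(s+1)}}{\rho}\le0.2\sqrt r .
\]
Apply Lemma~\ref{lem:gordon} with $t=0.2\sqrt r$, and use
$r/\sqrt{r+1}\ge0.7\sqrt r$. Except with probability $e^{-r/50}\le\delta/2$, we
get $\|Ax\|_2\ge0.3\sqrt r$ on $\Omega$. The set $\Hull-\Hull$ is convex and
contains $0$, so any longer vector in it can be scaled down to norm $\rho$.
Hence
\begin{equation}\label{eq:escape}
 x\in\Hull-\Hull,\ \ \|x\|_2\ge\rho
 \quad\Longrightarrow\quad
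 \|Ax\|_2\ge0.3\rho\sqrt r\ge0.05\,\epsilon\sqrt r .
\end{equation}
If $\Omega$ is empty, \eqref{eq:escape} holds vacuously.

Fix $A$ satisfying \eqref{eq:escape}, together with the vectors $b_v$. By
\eqref{eq:pi}, $Y_v$ is feasible for the fit. Therefore
\[
 \|A(Y_v-z_v)\|_2\le2\|AY_v-b_v\|_2\le0.04\,\epsilon\sqrt r ,
\]
and \eqref{eq:escape} gives $\|Y_v-z_v\|_2<\rho$ for every $v$.

The residuals $Y_v-z_v$ do not depend on the hash functions. Without
perturbation, $\CS_v-\CS(z_v)=\CS(Y_v-z_v)$. By Lemma~\ref{lem:cs}, all $nm$
coordinates of the residuals are estimated to within $3\rho/\sqrt w=\epsilon/2$,
except with probability $nme^{-L}=\delta/2$. Perturbing the table moves each
median by at most $\epsilon/50$.
\end{proof}

For a guarantee at one node, the same proof works with $L=\ln(2m/\delta)$.
Since $s+1\le(m+1)^k$, the resulting size is never of larger order than that of
\cite[Theorem~2]{tc}. No bound on $\mu_1+\mu_2+\mu_3$ is needed. The proof uses
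only linearity and \eqref{eq:pi}, so it also covers the harmonic method
\cite{zhu}.

The saving is not an effect of infinite precision. Averaging does not increase
the largest error in a counter, so over $T$ iterations we may round all values
to multiples of $\epsilon/(50(T+1))$. With probability $1-\delta$, all counters
have magnitude polynomial in $k$, $L$ and $1/\epsilon$. Each then takes
$O(\log(kLT/\epsilon))$ bits. Once $k$ exceeds a polylogarithmic quantity, a
node therefore uses fewer bits than any summary decoded without the seed labels
needs in the worst case.

\subsection{Lower bounds}

We next show that the square root, and both logarithms under it, are necessary.
The hard dictionary comes from the following fact about sign vectors.

\begin{lemma}[Litvak, Pajor, Rudelson and Tomczak-Jaegermann
{\cite{lprt}}]\label{lem:poly}
There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following
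property. Whenever $N\ge C_0k$, there are $N$ vectors in $\{\pm1\}^k$ such that
the convex hull of these vectors and their negatives contains every $x$ with
$\|x\|_\infty\le2c_0$ and $\|x\|_2\le2c_0\sqrt{\ln(N/k)}$.
\end{lemma}

We also need to know that prescribed mixtures of seeds occur as scores, even
though MAD lets the scores of seeds change.

\begin{lemma}\label{lem:real}
Fix a set of seeds and a set of unlabeled nodes. For each unlabeled $v$, let
$\pi_v$ be a probability vector on the seeds with positive entries. For
$\mu_1=\mu_2=1/2$ and $\mu_3=0$, there are edge weights for which MAD converges
to $\sum_i\pi_{vi}Q_i$ at every unlabeled $v$.
\end{lemma}

\begin{proof}
Join seed $i$ to unlabeled node $v$ with weight $\eta\alpha_{vi}$. With $e_i$
the $i$-th unit vector, set
\[
 \xi_i=\frac{e_i+\eta\sum_v\alpha_{vi}\pi_v}{1+\eta\sum_v\alpha_{vi}} .
\]
Consider the equations $\sum_i\alpha_{vi}\xi_i=\pi_v$ for all $v$. At $\eta=0$
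they read $\alpha=\pi$. By the implicit function theorem, they have a positive
solution $\alpha$ for small $\eta>0$. Summing coordinates gives
$\sum_i\alpha_{vi}=1$. The coefficient vectors $\xi_i$ and $\pi_v$ thus give a
fixed point of \eqref{eq:mad}. The graph is connected and $\mu_1>0$, so the
fixed point is unique and the iteration converges to it.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $s_0$ such that the following holds. Let
$s\ge s_0$, $n\ge2s$ and $L_0=\ln(n/\delta)$, and suppose that
\[
 L_0\ln s\le k\le\epsilon^{-2},\qquad k/\epsilon\le\min(\sqrt s,\,m).
\]
Each statement below holds for some dictionary of at most $s$ binary $k$-sparse
vectors.
\begin{enumerate}
\item[(a)] A label sketch that has error at most $\epsilon$ with probability
$1-\delta$ on every $n$-node graph has at least $c\sqrt{kL_0\ln s}/\epsilon$
counters.
\item[(b)] Any summary, linear or not, from which a node's scores can be
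recovered to within $\epsilon$ with probability $1/2$, given the dictionary,
needs at least $c\sqrt{k\ln s}/\epsilon$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $s_0$ large, which makes $L_0\ge\ln s$ large as well. Put
\[
 N=\lceil ks^{1/4}\rceil,\qquad \sigma=\frac{c_0}{4}\sqrt{\frac{\ln s}{k}},
 \qquad
 \mathcal K=\Big\{x\in\R^k:\|x\|_\infty\le c_0,\ \|x\|_2\le2\sigma\sqrt k\Big\}.
\]
The hypotheses give $\sigma\sqrt{L_0}\le1$ and
$\sigma/\epsilon\ge\frac{c_0}{4}\sqrt{\ln s}$. Take the $N$ sign vectors of
Lemma~\ref{lem:poly} and their negatives. Their convex hull contains
$2\mathcal K$. Given $x\in\mathcal K$, average the weights representing $2x$
with the uniform weights. This writes $x$ as a mixture in which all weights are
positive.

\emph{The dictionary.} Let $B\le1/(8\epsilon)$ be a positive integer, and put
$D=Bk$. We use the $2D\le m$ labels $(b,i,\pm)$, with $b\le B$ and $i\le k$.
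For each block $b$ and each of the sign vectors $\chi$, there is a seed with
the $k$ labels $(b,i,\chi_i)$. There are at most $2NB\le s^{3/4}$ seeds. For
$x\in\R^D$ define
\[
 y(x)_{(b,i,\pm)}=\frac{1\pm x_{b,i}}{2B}.
\]
If $x\in\mathcal K^B$, then giving each block total weight $1/B$ writes $y(x)$
as a mixture of all seeds with positive weights. By Lemma~\ref{lem:real}, the
unlabeled nodes can be given any such score vectors simultaneously.

\emph{Part (a).} Take $B=\lfloor\sigma\sqrt{L_0}/(8\epsilon)\rfloor$. Then
$1\le B\le1/(8\epsilon)$ and $D=\Omega(\sqrt{kL_0\ln s}/\epsilon)$. Suppose
that the sketch has at most $D/2$ counters, and fix all its random choices. The
sketch of $y(x)$ is $A'x$ plus a constant vector, where $A'$ has rank at most
$D/2$. Let $\Pi$ be the orthogonal projection onto $\ker A'$. Its trace is at
least $D/2$, so $\Pi_{jj}\ge1/2$ for some coordinate $j=(b,i)$.

Draw $x\sim N(0,\sigma^2I_D)$. Given $A'x$, the coordinate $x_j$ is Gaussian
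with variance $\sigma^2\Pi_{jj}$. The score of the label $(b,i,+)$ is then
Gaussian with standard deviation at least
$\sigma/(2\sqrt2B)\ge2\epsilon/\sqrt{L_0}$. Among intervals of a given length,
the one centered at the mean has the largest Gaussian measure. So, with $g$
standard Gaussian, any estimate of this score errs by more than $\epsilon$ with
probability at least
\[
 \Pr\big(|g|>\sqrt{L_0}/2\big)\ge e^{-L_0/2}.
\]
On the other hand, Gaussian tail bounds and $B\le D\le e^{L_0}$ give
\[
 \Pr(x\notin\mathcal K^B)\le De^{-c_0^2/(2\sigma^2)}+Be^{-k/2}\le2e^{-7L_0}.
\]
For $x$ conditioned to lie in $\mathcal K^B$, the failure probability is
therefore at least $e^{-L_0/2}-2e^{-7L_0}\ge8e^{-L_0}=8\delta/n$.

Give the unlabeled nodes, of which there are at least $n/2$, independent scores
$y(x)$ from this conditional law. All are decoded correctly with probability at
most $e^{-4\delta}<1-\delta$. This holds for every fixing of the random
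choices, so by averaging, some graph violates the guarantee.

\emph{Part (b).} Take $B=\lfloor\sigma/(2\epsilon)\rfloor$. Again
$1\le B\le1/(8\epsilon)$, and now $D=\Omega(\sqrt{k\ln s}/\epsilon)$. The $2^D$
points of $\{\pm2\sigma\}^D$ lie in $\mathcal K^B$. Any two of them give scores
that differ by at least $4\epsilon$ in some label. Once the random choices are
fixed, each value of the summary is correct for at most one of these points.
Success probability $1/2$ on a uniformly random point thus requires at least
$2^{D-1}$ values.
\end{proof}

Labels that occur nowhere in the dictionary can be discarded, so we may assume
$m\le sk$. In the range of Theorem~\ref{thm:lower} we then have
$L=\Theta(L_0)=O(k)$, and the additive term in Theorem~\ref{thm:main} is
absorbed. The optimal size of a label sketch in this range is therefore
\[
 \Theta\Big(\frac1\epsilon\sqrt{k\,\ln s\,\ln\frac n\delta}\Big).
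\]

\subsection{Fast decoding}

The fit in \MadHull{} examines the whole dictionary. To avoid this, we add a
sketch from which a node can read off a short list of relevant seeds. Let
$x_{-h}$ denote $x$ with its $h$ largest entries in magnitude set to zero.

\begin{lemma}[Larsen, Nelson, Nguyen and Thorup \cite{lnnt}]\label{lem:hh}
For every integer $h\ge1$ there is a random linear sketch of $x\in\R^N$, with
$O(h\log N)$ counters, from which a list of $O(h)$ indices is computed in time
$h\,\mathrm{polylog}\,N$. With probability at least $1-1/N$, the list contains
every $i$ with $x_i\ne0$ and $x_i^2\ge\|x_{-h}\|_2^2/h$.
\end{lemma}

The list will contain a random sample from $\pi_v$. Maurey's argument shows
that the mean of $\theta$ samples is within about $\sqrt{k/\theta}$ of $Y_v$
with constant probability. We need much higher probability, and we obtain it by
passing from the mean to the span. The recursion in the proof is the one used
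for greedy approximation; see \cite{barron} for both ideas.

\begin{lemma}\label{lem:span}
Let $X_1,\dots,X_\theta$ be independent random vectors with mean $y$ and norm
at most $\sqrt k$. With probability at least $1-e^{-\sqrt\theta/16}$, the
distance from $y$ to their span is at most $4\sqrt{k/\theta}$.
\end{lemma}

\begin{proof}
Let $u_t$ be the component of $y$ orthogonal to $X_1,\dots,X_t$. The quantity
$\Phi_t=k/\|u_t\|_2^2\in(0,\infty]$ is nondecreasing in $t$. Condition on the
first $t-1$ vectors, suppose that $\Phi_{t-1}\le\theta$, and put
\[
 Z=\langle u_{t-1},X_t\rangle/\|u_{t-1}\|_2^2,\qquad a=\theta^{-1/2}.
\]
Then $\E Z=1$ and $|Z|\le\sqrt{\Phi_{t-1}}\le1/a$. Subtracting
$\langle u_{t-1},X_t\rangle X_t/k$ from $u_{t-1}$ shows that
\[
 \|u_t\|_2^2\le\|u_{t-1}\|_2^2\,(1-Z^2/\Phi_{t-1}),
 \qquad\text{and so}\qquad \Phi_t\ge\Phi_{t-1}+Z^2 .
\]
Let $F$ be the event $aZ^2\le1$. If $\E[Z\mathbf 1_F]\ge1/2$, then
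$\E[aZ^2\mathbf 1_F]\ge a/4$. Otherwise $\E[Z\mathbf 1_{F^c}]\ge1/2$, which
gives $\Pr(F^c)\ge a/2$. In both cases $\E\min(1,aZ^2)\ge a/4$. Since
$1-e^{-x}\ge\min(1,x)/2$ for $x\ge0$, we obtain $\E e^{-aZ^2}\le e^{-a/8}$.

It follows that $G_t=e^{-a\Phi_t}\mathbf 1\{\Phi_t\le\theta\}$ satisfies
$\E G_t\le e^{-a/8}\,\E G_{t-1}$. Thus $\E G_\theta\le e^{-\sqrt\theta/8}$, and
Markov's inequality gives
$\Pr(\Phi_\theta\le\theta/16)\le e^{-\sqrt\theta/16}$.
\end{proof}

\begin{theorem}\label{thm:fast}
For every binary $k$-sparse labeling there is a seed sketch with
$O(\sqrt k\,L/\epsilon+L^3)$ counters that has error at most $\epsilon$ with
probability at least $1-\delta$. After $\mathrm{poly}(k,1/\epsilon,L)$
arithmetic operations at a node, any of its scores can be returned in $O(L)$
operations.
\end{theorem}

\begin{proof}
Let $\theta=\lceil\sqrt k/\epsilon+CL^2\rceil$ for a large constant $C$. Draw
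independent exponential variables $E_1,\dots,E_s$ of mean one. Node $v$ holds
three independently drawn sketches, each linear in $\pi_v$:
\begin{itemize}
\item the sketch of Lemma~\ref{lem:hh} applied to $x=(\pi_{vi}/E_i)_i$, with
$h=8\theta$ and with $x$ padded by zeros to dimension $\lceil5e^L\rceil$;
\item $AY_v$, with $r=C'\theta$ Gaussian rows for a large integer constant $C'$;
\item $\CS(Y_v)$, with $w=\lceil1296k/(\theta\epsilon^2)\rceil$ and $d$ as in
Theorem~\ref{thm:main}.
\end{itemize}
The total size is $O(\theta L)$. To decode, let $U$ be the span of the $q_i$
listed by the first sketch. Choose $z_v\in U$ minimizing $\|Az_v-AY_v\|_2$, and
correct as before. Only $O(\theta)$ dictionary entries are read, and $z_v$ has
$O(k\theta)$ nonzero coordinates. This gives the stated times.

Fix $v$, and let $I=\{i:x_i\ge1/(2\theta)\}$. The density of $E_i$ is at most
one, so
\[
 \E\min\big(1,(2\theta x_i)^2\big)
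 \le\int_0^\infty\min\big(1,(2\theta\pi_{vi}/t)^2\big)\,dt=4\theta\pi_{vi}.
\]
By Chernoff's bound, $\sum_i\min(1,(2\theta x_i)^2)\le8\theta=h$ except with
probability $e^{-\theta}$. In that case $|I|\le h$ and
$\|x_{-h}\|_2^2\le h/(2\theta)^2$. By Lemma~\ref{lem:hh}, the list then
contains $I$ except with probability $e^{-L}/5$.

Each $i$ belongs to $I$ independently, with probability
$1-e^{-2\theta\pi_{vi}}$. Consider independent draws that equal $q_i$ with
probability $\pi_{vi}$ and equal $0$ with the remaining probability. Then $I$
has the law of the set of indices seen in a Poisson$(2\theta)$ number of draws.
That number is at least $\theta$ except with probability $e^{-\theta/4}$. By
Lemma~\ref{lem:span}, outside a further event of probability
$e^{-\sqrt\theta/16}$, we have $\mathrm{dist}(Y_v,U)\le4\sqrt{k/\theta}$.

The space $U+\R Y_v$ is independent of $A$, and its dimension is at most $r/16$
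if $C'$ is large. By the standard bound on Gaussian singular values \cite{ds},
\[
 \tfrac12\sqrt r\,\|u\|_2\le\|Au\|_2\le\tfrac32\sqrt r\,\|u\|_2
\]
on this space, except with probability $2e^{-r/32}$. Consequently
$\|Y_v-z_v\|_2\le3\,\mathrm{dist}(Y_v,U)\le12\sqrt{k/\theta}$.

For large $C$, the five failure probabilities sum to at most $e^{-L}$. The
residual bound thus holds at all nodes except with probability $\delta/2$. The
residuals are independent of $\CS$. By Lemma~\ref{lem:cs}, all scores are then
correct to within $36\sqrt{k/(\theta w)}\le\epsilon$, except with probability
$\delta/2$.
\end{proof}

\subsection{Correlated labels}

A particular labeling may allow smaller sketches than its sparsity suggests.
Let $\gamma$ be the $\gamma_2$ norm of the dictionary matrix $(q_{i\ell})$.
This is the least number for which there are vectors $\alpha_i,\beta_\ell$ with
\[
 q_{i\ell}=\langle\alpha_i,\beta_\ell\rangle,\qquad
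 \|\alpha_i\|_2\le\gamma,\qquad\|\beta_\ell\|_2\le1 .
\]
Taking $\alpha_i=q_i$ shows that $\gamma\le\sqrt k$. Let $\Delta$ be the
maximum of $|\det M|^{1/j}$ over all $j\ge1$ and all $j\times j$ submatrices
$M$ of the dictionary matrix.

\begin{lemma}[Matou\v{s}ek, Nikolov and Talwar \cite{mnt}]\label{lem:det}
$\gamma=O(\Delta\ln(2s))$.
\end{lemma}

\begin{theorem}\label{thm:gamma}
Fix any nonempty dictionary. For all $\epsilon$ and $\delta$, there is a seed
sketch with $O(\gamma\sqrt{L\ln(s+1)}/\epsilon+L)$ counters that has error at
most $\epsilon$ with probability at least $1-\delta$. Conversely, for some
$\epsilon\in(0,1)$, every seed sketch that has error at most $\epsilon$ with
probability $1/2$ on all graphs with $s+2$ nodes has
$\Omega\big(\gamma/(\epsilon\ln^{3/2}(2s))\big)$ counters.
\end{theorem}

\begin{proof}
For the upper bound, run \MadHull{} with $\alpha_i$ in place of $q_i$ and
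$\gamma^2$ in place of $k$. The analysis of the fit used only the Euclidean
norms of the dictionary vectors. It therefore gives $z_v$ such that the
residual $x=\sum_i\pi_{vi}\alpha_i-z_v$ has norm less than $\rho$. Moreover
$Y_{v\ell}=\langle z_v,\beta_\ell\rangle+\langle x,\beta_\ell\rangle$. Use a
count sketch of width $2w$ with four-wise independent signs. The inner product
of corresponding rows of $\CS(x)$ and $\CS(\beta_\ell)$ has mean
$\langle x,\beta_\ell\rangle$, and its variance is at most
$2\|x\|_2^2\|\beta_\ell\|_2^2/(2w)\le\rho^2/w$. The median over rows is thus
within $3\rho/\sqrt w=\epsilon/2$ of $\langle x,\beta_\ell\rangle$ except with
probability $e^{-d/4}$, and the same union bound applies.

For the lower bound, take a $j\times j$ submatrix $M$ with
$|\det M|=\Delta^j$, written with labels as rows and seeds as columns. Let
$\lambda_1\ge\dots\ge\lambda_j$ be its singular values, and let
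$t=\lfloor j/2\rfloor$. By the Cauchy--Binet formula,
$(\lambda_1\cdots\lambda_t)^2$ is at most the sum of the squared $t\times t$
minors of $M$. Hence $\lambda_1\cdots\lambda_t\le2^j\Delta^t$. This gives
$\lambda_{t+1}^{j-t}\ge2^{-j}\Delta^{j-t}$, so $\lambda_{t+1}\ge\Delta/4$.

Put $\tau=(2\ln(20j))^{-1/2}$ and $\epsilon=\tau\Delta/(32j)$. Hadamard's
inequality gives $\Delta\le\sqrt j$, so $\epsilon<1$. Give the $j$ seeds the
weights $\pi_i=(1+\tau g_i)/(2j)$, with independent standard Gaussians $g_i$.
With probability at least $0.95$, all weights lie in $(0,1/j)$. In that case
Lemma~\ref{lem:real} realizes them at one unlabeled node. The remaining weight
goes to a seed with no labels, and the other seeds are left isolated.

Fix the random choices of a sketch with fewer than $j/4$ counters. Let $\Pi$ be
the orthogonal projection onto its kernel in $\R^j$. The matrix $M(I-\Pi)$ has
rank less than $j/4$, so the Eckart--Young theorem gives
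$\|M\Pi\|_F^2\ge(j/4)(\Delta/4)^2$. Some row of $M\Pi$ therefore has norm at
least $\Delta/8$. Given the sketch, the corresponding score is Gaussian with
standard deviation at least $\tau\Delta/(16j)=2\epsilon$. Any estimate of it
errs by more than $\epsilon$ with probability at least $\Pr(|g|>1/2)>0.6$.
After conditioning on the weights being realizable, this probability still
exceeds $0.55$. Hence a sketch meeting the guarantee has at least
$j/4=\tau\Delta/(128\epsilon)$ counters. Lemma~\ref{lem:det} and $j\le s$
complete the proof.
\end{proof}

For example, suppose that the labels form a taxonomy, and that each dictionary
entry consists of one class and all its ancestors. In depth-first order, the
entries containing a given label form an interval. The dictionary matrix is
then totally unimodular, so $\Delta=1$ and $\gamma=O(\ln(2s))$. The sketch size
is bounded independently of the depth $k$ of the taxonomy.

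\section{Conclusion}

We have shown that sketched label propagation needs a number of counters
proportional to $\sqrt k/\epsilon$, rather than $k/\epsilon$, once queries may
read the seed labels. The update rule is unchanged, and the error does not grow
with the number of iterations. In the range of Theorem~\ref{thm:lower}, the
size is optimal up to a constant among label sketches, and up to logarithmic
factors among all summaries measured in bits.

The results are asymptotic. We have not optimized the constants or run
experiments, and we expect no gain for labelings with $k\le2$, such as those in
the experiments of \cite{tc}. Our estimates can be made one-sided with high
probability, whereas count-min estimates always are. We leave open whether
general seed sketches can save a logarithmic factor over label sketches, and
what the exact order is when $k$ is below the range of
Theorem~\ref{thm:lower}.

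\end{document}
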